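# Deep Self-Supervised Models with Orthogonality Constraints Have Few Non-Linear Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonality constraints on the weights are used in Self-Supervised Learning (SSL) to prevent collapse. Wide two-layer models with such constraints and a smooth activation are known to be almost linear at random initialisation. We determine how much of this linearity remains for arbitrary weights and arbitrary depth $L$. For any 1-Lipschitz activation with bounded curvature, all but $\exp(\tilde O(L^{1/3}))$ neurons per output dimension can be made linear, while the embedding changes by at most a fixed $\epsilon$ on the whole unit ball. This number depends on neither the width nor the input dimension, and the exponent $1/3$ is attained by ELU networks with exactly orthogonal weights. It follows that operator norm constraints alone control the generalisation of deep smooth networks on every data distribution. The worst-case sample complexity of uniform convergence is $\exp(\tilde\Theta(L^{1/3}))$, and at fixed depth the error is $\tilde O(n^{-1/2})$. We also identify the depth at which such models can first avoid collapse on high-dimensional data, and we show that one fixed kernel approximates them throughout training.

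## 1 Introduction

Self-supervised methods learn an embedding from pairs of inputs that are known to be similar, such as two augmentations of one image. Their objectives have degenerate solutions, so the embedding has to be regularised. The choice of regulariser decides both what can be represented and how much unlabelled data is needed.

Two lines of theory address these questions. Generalisation bounds reduce the statistical question to the Rademacher complexity of the class of embeddings (Arora et al. 2019). Work on learning dynamics asks which embedding is found. In the second line, Esser, Mukherjee and Ghoshdastidar (2023) propose orthogonality or operator norm constraints on the weights. They prove that a wide two-layer network with these constraints and a smooth activation is close to a linear network at random initialisation, and they conjecture that this persists during training. They close by asking for a kernel approximation of deep constrained models.

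Linearity cannot hold for all feasible weights, since a single tanh neuron is feasible. On the other hand, an orthogonal layer of width $h$ has about $h^2/2$ free parameters, and it is not clear that the constraints bound the non-linearity at all. *We show that they do: the number of neurons whose non-linearity matters is bounded independently of the width, the input dimension and the weights, and we find how it grows with depth.* Because the result holds for all weights, it applies at every step of every training algorithm that respects the constraints.

**Contrastive and non-contrastive learning.** Let $(x,x^+,x^-)$ be an anchor, a positive sample and a negative sample. For an embedding $u:\mathbb R^d\to\mathbb R^z$, the simple contrastive and non-contrastive losses are
$$u(x)^\top\big(u(x^-)-u(x^+)\big)\qquad\text{and}\qquad -u(x)^\top u(x^+).\tag{1}$$
Inputs and embeddings will lie in unit balls. There, both losses are bounded by $2$ and are $2$-Lipschitz in each embedded point. Our generalisation bounds hold for every loss with these two properties. We write $\mathcal L(u)$ for the expected loss and $\hat{\mathcal L}_n(u)$ for the average over $n$ independent triples.

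**Contributions.** Fix the accuracy, the embedding dimension and a bound on the curvature of the activation.

- All but $\exp(\tilde O(L^{1/3}))$ neurons of a constrained network can be linearised. For tanh and softplus the bound improves to $\exp(\tilde O(L^{1/4}))$ (Theorem 1).
- Both exponents are optimal for the respective classes of activations (Theorem 2).
- The loss converges uniformly over all widths, for every input dimension and distribution. One bound is optimal in $n$ up to logarithms, and a second has the optimal exponent of $L$ (Theorem 3).
- On data with covariance of norm $1/d$, every constrained embedding collapses unless the depth is at least of order $\log^3d$, up to powers of $\log\log d$. This depth suffices on a simple dataset (Corollary 1).
- All constrained networks are close to a ball in one reproducing kernel Hilbert space, with a radius free of width and dimension (Corollary 2).

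The proofs are collected in the appendix.

**Related works.** The standard norm-based bounds for deep networks use a Frobenius or $(2,1)$ norm, alone or in addition to the operator norm (Bartlett, Foster and Telgarsky 2017; Neyshabur, Bhojanapalli and Srebro 2018; Golowich, Rakhlin and Shamir 2018). Over the orthogonal group these norms are at least of order $\sqrt h$, even when measured from a fixed reference matrix.

The closest earlier work is by Vardi, Shamir and Srebro (2022). For one hidden layer they show that operator norms give no size-independent bound for ReLU, but do give one for activations with a suitably convergent power series. Their extension to deep networks is for monomial activations. We need only a Lipschitz derivative, and we treat every depth.

Anil, Esser and Ghoshdastidar (2024) compare two-layer contrastive models with kernel methods and PCA over an initial period of training. Goujon (2026) proves that ReLU networks with operator norm constraints and unrestricted size approximate all 1-Lipschitz maps, and Murari, Furuya and Schönlieb (2026) prove this for several related architectures. Our results limit what smooth networks of a given depth can do, however wide they are.

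**Notation.** $\mathbb B$ is the Euclidean unit ball and $\mathbb I$ the identity matrix, in the dimension given by context. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. A *contraction* is a matrix with $\|W\|_2\le1$. For a real diagonal matrix, $H=H^+-H^-$ is its split into positive and negative parts. We put $\mathrm{Var}(u)=\mathbb E\|u(x)-\mathbb Eu(x)\|^2$. The letter $C$ denotes absolute constants, and $\epsilon,\delta\in(0,1)$ throughout.

## 2 Two-Layer Models and their Naive Extension to Deep Models

**Definition 1 (Constrained networks).** For $L\ge1$ and $\kappa\ge1$, let $\mathcal N_L(\kappa)$ be the class of networks
$$u=W_{L+1}\circ\phi_L\circ W_L\circ\cdots\circ\phi_1\circ W_1:\ \mathbb R^d\to\mathbb R^z$$
with arbitrary widths, where each $W_l$ is a contraction. The map $\phi_l$ applies a function $\phi_{lj}$ to coordinate $j$, with
$$\phi_{lj}(0)=0,\qquad|\phi_{lj}'|\le1,\qquad\phi_{lj}'\text{ is }\kappa\text{-Lipschitz}.$$
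The network is *monotone* if all $\phi_{lj}'\ge0$.

**Remark 1 (Biases and other scales).** The class contains all networks with orthogonal or semi-orthogonal weights and such activations. Biases are also covered. If a neuron has pre-activation $\beta$ at $x=0$, take $\phi_{lj}(s)=\phi(\beta+s)-\phi(\beta)$. This represents $u-u(0)$.

If $\|x\|\le R$, $\|W_l\|_2\le s_l$ and $|\phi''|\le c$, then rescaling each layer puts $(u(Rx)-u(0))/(Rs_1\cdots s_{L+1})$ in the class, with $\kappa=\max\{1,\,cR\max_{l\le L}s_1\cdots s_l\}$.

**Definition 2 (Number of non-linear neurons).** To *linearise* a neuron is to replace $\phi_{lj}(s)$ by $\phi_{lj}'(0)s$. Let $N(u,\epsilon)$ be the smallest size of a set of neurons such that linearising all the others gives a network $\tilde u$ with $\sup_{x\in\mathbb B}\|u(x)-\tilde u(x)\|\le\epsilon$.

The network $\tilde u$ has a short description. Order its $N$ kept neurons by layer, and append the $z$ outputs as neurons with identity activation. Their values satisfy
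$$y_i=\phi_i\Big(\langle w_i,x\rangle+\sum_{i'<i}a_{ii'}y_{i'}\Big),\qquad i=1,\dots,N+z.\tag{2}$$
Here $\|w_i\|\le1$ and $|a_{ii'}|\le1$, because these are rows and entries of products of contractions. If $\Pi$ is the orthogonal projection onto the span of the $w_i$, then
$$\tilde u(x)=\tilde u(\Pi x),\qquad\operatorname{rank}\Pi\le N+z,\qquad\tilde u\text{ is 1-Lipschitz}.\tag{3}$$

### 2.1 Non-Linear Neurons of Two-Layer Models

Let $L=1$ and $g=W_1x$. Linearising neuron $j$ changes its value by at most $\kappa g_j^2/2$, and $\sum_jg_j^2\le1$. We may therefore linearise all neurons whose column of $W_2$ has norm at most $2\epsilon/\kappa$. Since $\|W_2\|_F^2\le z$, this gives $N(u,\epsilon)\le z\kappa^2/(4\epsilon^2)$.

In a deep network the role of the column norm is played by a derivative of the later layers. Define the *influence* of input coordinate $j$ on a network $u$ as $\sup_{x\in\mathbb B}\|\partial_ju(x)\|$.

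**Lemma 1 (Neurons of small influence can be linearised).** *Let $u\in\mathcal N_L(\kappa)$, and let $t_l$ be the part of $u$ that follows $\phi_l$. If each of $t_1,\dots,t_L$ has at most $M$ input coordinates of influence greater than $\epsilon/(\kappa L)$, then $N(u,\epsilon)\le LM$.*

After padding with identity layers, each $t_l$ lies in $\mathcal N_L(\kappa)$. So it is enough to count the influential input coordinates of a constrained network.

### 2.2 The Naive Extension is Exponential in the Depth

Let $D_l(x)$ be the diagonal matrix of the slopes of $\phi_l$ at input $x$, and put $H_l(x)=D_l(x)-D_l(0)$. Write
$$\mathcal J(G)=W_{L+1}G_LW_L\cdots G_1W_1\qquad\text{for }G=(G_1,\dots,G_L),$$
so that the Jacobian of $u$ is $\mathcal J(D(x))$. For $x\in\mathbb B$ all pre-activation vectors lie in $\mathbb B$, and hence $\|H_l(x)\|_F\le\kappa$.

A *chain of order $r$* is a matrix function on $\mathbb B$ with $z$ rows of the form
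$$F(x)=B_0\Delta_1(x)B_1\cdots\Delta_r(x)B_r.$$
The $B_i$ are fixed contractions, and the $\Delta_i(x)$ are diagonal with $\|\Delta_i(x)\|_F\le\kappa$. Complex entries are allowed. The next estimate is related to the tensor calculation of Vardi, Shamir and Srebro (2022).

**Lemma 2 (Chains see few directions).** *For a chain $F$ of order $r$ there is a matrix $\mathcal T$ with $\|\mathcal T\|_F^2\le z$ such that $\|F(x)v\|\le\kappa^r\|\mathcal Tv\|$ for all $x\in\mathbb B$ and all $v$. In particular,*
$$\|F\|_*:=\Big(\sum_j\sup_{x\in\mathbb B}\|F(x)e_j\|^2\Big)^{1/2}\le\sqrt z\,\kappa^r.$$

Expanding each factor as $D_l(0)+H_l(x)$ writes the Jacobian as a sum of $2^L$ chains. This gives a first bound.

**Proposition 1 (A bound free of width and dimension).** *Every $u\in\mathcal N_L(\kappa)$ satisfies $N(u,\epsilon)\le zL^3(1+\kappa)^{2L+2}\epsilon^{-2}$.*

**Remark 2 (Smoothness is needed).** Let $W_1$ be a Sylvester–Hadamard matrix divided by $\sqrt d$, and let $u(x)=d^{-1/2}\mathbf 1^\top\mathrm{ReLU}(W_1x)$. Then $u(e_i)\ge1/2$ for all $i$. An approximation as in (3) with $\tilde u(0)=0$ has $|\tilde u(e_i)|\le\|\Pi e_i\|$. At accuracy $1/4$ it therefore needs rank at least $d/16$.

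## 3 Deep SSL Models Have Few Non-Linear Neurons

Proposition 1 ignores two effects. A neuron can change its slope only by absorbing part of the signal, and the Jacobian is a product of contractions. The first effect reduces the exponent from $L$ to $L^{2/3}$, and the second takes a square root. We use the notation
$$\tau=\min\{(\kappa L)^{1/3},\,L^{1/2}\},\qquad\Lambda=\log(3\kappa L/\epsilon).$$
We also consider the stronger smoothness condition
$$0\le\phi_{lj}'\le1,\qquad|\phi_{lj}''|\le\kappa\sqrt{1-\phi_{lj}'}\quad\text{almost everywhere}.\tag{4}$$
It holds with $\kappa=2$ for tanh and softplus, with arbitrary biases.

### 3.1 Theoretical Analysis

**Lemma 3 (Non-linearity absorbs signal).** *For $u\in\mathcal N_L(\kappa)$ and $x\in\mathbb B$,*
$$\sum_l\|H_l(x)\|_2^3\le2\kappa^2,\qquad\sum_l\|H_l(x)\|_2\le2\tau^2.$$
*Under (4), also $\sum_l\|H_l(x)\|_2\le\kappa\sqrt L$.*

For the second effect, read a slope $p\in[0,1]$ as the probability that a neuron lets a signal pass. The Jacobian is then a signed sum over paths, each weighted by the probability that it is never blocked. Linial and Nisan (1990) approximate the probability that none of $T$ events occurs from intersections of about $\sqrt T$ of them. We adapt their Chebyshev argument to matrix products. To do so we couple the blocking events at input $x$ with those at input $0$.

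**Lemma 4 (Square-root expansion of a product of contractions).** *Let $T\ge1$ and $\lambda=\log(2(L+1)^2/\epsilon)$. There are an integer $k\le C\lambda(\sqrt T+\lambda)$ and complex numbers $c_{v,I}$ with $|c_{v,I}|\le2^k$, all depending only on $L,T,\epsilon$, with the following property. Here $v$ ranges over the $(L+1)$-th roots of unity and $I$ over the subsets of $\{1,\dots,L\}$ of size at most $k$.*

*Let $W_1,\dots,W_{L+1}$ be contractions. Let $D_l$ and $D_l^0$ be diagonal with entries in $[0,1]$, and suppose that $H_l=D_l-D_l^0$ satisfies $\sum_l\|H_l\|_2\le T$. Put*
$$G_l^{v,I}=\begin{cases}D_l^0+v(\mathbb I-D_l^0),&l\notin I,\\ v(\mathbb I-D_l^0)+H_l^--vH_l^+,&l\in I.\end{cases}$$
*Then $\big\|\mathcal J(D)-\sum_{v,I}c_{v,I}\,\mathcal J(G^{v,I})\big\|_2\le\epsilon$.*

In each term at most $k$ factors depend on $D$. Lemmas 1–4 now combine into the main result.

**Theorem 1 (All but few neurons are linear).** *Let $u\in\mathcal N_L(\kappa)$, with any widths and any input dimension.*

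1. *If $u$ is monotone, then $N(u,\epsilon)\le z\exp\big(C\Lambda^2(\tau+\Lambda)\big)$.*
2. *Under (4), the same bound holds with $(\kappa^2L)^{1/4}$ in place of $\tau$.*
3. *Without monotonicity, $N(u,\epsilon)\le z\exp\big(C\kappa^4\Lambda^5\tau\big)$.*

One set of kept neurons serves all inputs in $\mathbb B$, and no weight is changed.

### 3.2 The Exponents are Optimal

The lower bound uses the exponential linear unit (Clevert, Unterthiner and Hochreiter 2016), scaled to have curvature $\kappa$:
$$\phi(s)=s\quad(s\ge0),\qquad\phi(s)=(e^{\kappa s}-1)/\kappa\quad(s<0).$$
We rotate a plane slowly while the activation holds one vector in place, as in the quantum Zeno effect (Misra and Sudarshan 1977). This merges two orthogonal vectors with little loss. Rotations of hidden coordinates also drive the universality proof of Goujon (2026).

**Theorem 2 (Orthogonal ELU networks attain the bound).** *Suppose $m=\lfloor\tau/50\rfloor\ge1$, and let $d=2^m$. For every $y\in\{\pm1\}^d$ there is an ELU network $u_y\in\mathcal N_L(\kappa)$ with $z=1$ such that*
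$$|u_y(e_i)-y_i/\sqrt2|\le1/10\qquad\text{for }i=1,\dots,d.$$
*It has width $2d$, no biases, $W_1^\top W_1=\mathbb I$, orthogonal $W_2,\dots,W_L$ and a unit output vector. Moreover:*

1. *$N(u_y,1/10)\ge d/4-1$.*
2. *Let $x=x^+$ and $x^-$ be independent and uniform on $\{e_1,\dots,e_d\}$. If $n\le d/100$, then with probability at least $0.9$ some $u_y$ has $\mathcal L(u_y)-\hat{\mathcal L}_n(u_y)\ge0.4$ for the contrastive loss.*

*The same holds with $m=\lfloor L^{1/4}/50\rfloor$ for the activation equal to $s$ for $s\ge0$ and to $\tanh s$ for $s<0$. This activation satisfies (4) with $\kappa=2$.*

For monotone networks, Theorem 1 is therefore optimal jointly in $L$ and $\kappa$, up to logarithmic factors in the exponent.

## 4 Generalisation, Collapse and Kernel Approximation

### 4.1 Operator Norms Control Generalisation

**Theorem 3 (Uniform convergence at every width and dimension).** *Let $(x,x^+,x^-)$ have any distribution on $\mathbb B^3$, and let $n\ge3$. Each of the following holds with probability at least $1-\delta$.*

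1. *For all $u\in\mathcal N_L(\kappa)$,*
$$|\mathcal L(u)-\hat{\mathcal L}_n(u)|\le\frac{z\,(C\kappa\log^3n)^L+C\sqrt{\log(2/\delta)}}{\sqrt n}.$$
2. *For given $\epsilon$ and $N$, and all $u\in\mathcal N_L(\kappa)$ with $N(u,\epsilon)\le N$,*
$$|\mathcal L(u)-\hat{\mathcal L}_n(u)|\le24\epsilon+C\sqrt{\frac{(N+z)^3\epsilon^{-2}+\log(2/\delta)}{n}}.$$

*In particular, $n\ge z^3\exp\big(C\Lambda^2(\tau+\Lambda)\big)\log(2/\delta)$ triples give error at most $\epsilon$ over all monotone networks.*

The first part has the rate of linear models, up to logarithms. By Theorem 2, the sample size in the last sentence cannot be reduced below $e^{c\tau}$ for large $\tau$, where $c>0$ is absolute. The proofs also allow the loss to depend on a label, so the bounds cover supervised learning.

### 4.2 The Depth Needed to Avoid Collapse

**Corollary 1 (Collapse on high-dimensional data).** *Let $x\in\mathbb B$ have covariance $\Sigma$. Every $u\in\mathcal N_L(\kappa)$ satisfies*
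$$\sqrt{\mathrm{Var}(u)}\le\min\Big\{(1+\kappa)^L\sqrt{z\|\Sigma\|_2},\ \ \epsilon+\sqrt{(N(u,\epsilon)+z)\|\Sigma\|_2}\Big\}.$$
*Fix $z$, $\kappa$ and $\alpha>0$, and let $\|\Sigma\|_2\le1/d$. A monotone network with $\mathrm{Var}(u)\ge\alpha$ has depth $L=\Omega\big(\log^3d/(\log\log d)^6\big)$ as $d\to\infty$.*

Suppose the three samples have the same law and $x^-$ is independent of $x$. Then the contrastive loss is at least $-\mathrm{Var}(u)$, so the corollary also limits the attainable loss.

**Example 1 (Two classes of orthogonal inputs).** Split $e_1,\dots,e_d$ into two equal classes with labels $y$, where $d$ is a power of two. Let $x$ and $x^-$ be independent and uniform, and draw $x^+$ uniformly from the class of $x$. With $z=1$, every constrained linear model has loss at least $-1/d$. By Corollary 1, ELU networks with $\kappa=1$ and depth $(\log d)^{2.99}$ have loss $o(1)$ in absolute value, at any width.

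In this example the loss equals minus the square of half the difference of the class means. The network $u_y$ of Theorem 2 therefore has loss at most $-0.36$, and its depth is $O(\log^3d)$.

### 4.3 One Kernel for All Weights

**Corollary 2 (Kernel approximation).** *Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(x,x')=e^{\langle x,x'\rangle}$. There is a number $B(L,\kappa,\epsilon)$, independent of $d$, $z$ and the widths, such that every output coordinate of every $u\in\mathcal N_L(\kappa)$ is within $\epsilon$ on $\mathbb B$ of some $f$ with $\|f\|_{\mathcal H}\le B(L,\kappa,\epsilon)$.*

Unlike a neural tangent approximation, this does not require the weights to stay near their initialisation. It describes the functions that training can reach, and makes no claim that training follows a kernel gradient flow.

## 5 Conclusion

Smooth networks with orthogonality constraints are almost linear in a sense that holds for all weights: only a bounded number of neurons act non-linearly (Theorem 1). In the worst case this number grows as $\exp(\tilde\Theta(L^{1/3}))$ (Theorem 2), and the same quantity governs uniform convergence (Theorem 3). Neither width nor input dimension enters.

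The results have limitations. The upper and lower bounds differ by logarithms in the exponent, accuracy is measured relative to the radius of the data, and the radius in Corollary 2 is not explicit. We also do not determine which neurons gradient descent makes non-linear. Finally, our lower bounds use activations that are linear on a half-line. For tanh itself, it remains open whether $\exp(\tilde O(L^{1/4}))$ can be improved.

## Appendix

The appendix contains, in this order:

- Proofs of Lemmas 1 and 2 and Proposition 1
- Proofs of Lemmas 3 and 4
- Proofs of Theorems 1, 2 and 3
- Proofs of Corollaries 1 and 2

### Proof of Lemma 1

In layer $l$, keep the neurons whose influence on $t_l$ exceeds $\epsilon/(\kappa L)$. Let $u^{(l)}$ be the network in which the other neurons of layers $1,\dots,l$ are linearised, so that $u^{(0)}=u$.

Fix $x\in\mathbb B$. The networks $u^{(l-1)}$ and $u^{(l)}$ have the same pre-activation $g\in\mathbb B$ in layer $l$. Their outputs are $t_l(y)$ and $t_l(y')$ for some $y,y'\in\mathbb B$. These vectors agree on the kept neurons, and $|y_j-y_j'|\le\kappa g_j^2/2$ elsewhere. Integrating along the segment from $y$ to $y'$ gives
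$$\|u^{(l)}(x)-u^{(l-1)}(x)\|\le\frac{\epsilon}{\kappa L}\sum_j\frac{\kappa g_j^2}2\le\frac\epsilon L.$$
Summing over $l$ finishes the proof. ∎

### Proof of Lemma 2

Index the rows of $\mathcal T$ by tuples $(i,j_1,\dots,j_r)$, and put
$$\mathcal T_{(i,j_1,\dots,j_r),\,j}=(B_0)_{ij_1}(B_1)_{j_1j_2}\cdots(B_r)_{j_rj}.$$
Every row of a contraction has norm at most one. Summing the squared moduli over $j,j_r,\dots,j_1$ in this order, and then over $i$, gives $\|\mathcal T\|_F^2\le z$. Next,
$$(F(x)v)_i=\sum_{j_1,\dots,j_r}\Delta_1(x)_{j_1j_1}\cdots\Delta_r(x)_{j_rj_r}\,(\mathcal Tv)_{(i,j_1,\dots,j_r)}.$$
The Cauchy–Schwarz inequality gives $\|F(x)v\|\le\kappa^r\|\mathcal Tv\|$. For the last claim, take $v=e_j$ and sum the squares over $j$. ∎

### Proof of Proposition 1

Substituting $D_l(x)=D_l(0)+H_l(x)$ writes the Jacobian as a sum with $\binom Lr$ chains of order $r$ for each $r$. Since $\|\cdot\|_*$ satisfies the triangle inequality, Lemma 2 gives $\|\mathcal J(D(\cdot))\|_*\le\sqrt z(1+\kappa)^L$.

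Hence at most $z(1+\kappa)^{2L}(\kappa L/\epsilon)^2$ coordinates have influence greater than $\epsilon/(\kappa L)$. Apply this to each $t_l$ and use Lemma 1. ∎

### Proof of Lemma 3

Let $g_l$ be the pre-activation of layer $l$. Since $\|g_1\|\le1$ and $\|g_{l+1}\|\le\|\phi_l(g_l)\|$, telescoping gives
$$\sum_{l,j}\big(g_{lj}^2-\phi_{lj}(g_{lj})^2\big)\le1.\tag{5}$$

Consider one neuron, with activation $\phi$ and pre-activation $s\ne0$, and put $\eta=|\phi'(s)-\phi'(0)|$. Choose $\varsigma\in\{\pm1\}$ with $\varsigma\phi(s)/s\ge0$. Then
$$s^2-\phi(s)^2\ge|s|\big(|s|-|\phi(s)|\big)=|s|\,\Big|\int_0^s(1-\varsigma\phi')\Big|.\tag{6}$$
The integrand is non-negative and $\kappa$-Lipschitz, and it is at least $\eta$ at one endpoint. Also $|s|\ge\eta/\kappa$. The integral therefore has modulus at least $\eta^2/(2\kappa)$, and (6) is at least $\eta^3/(2\kappa^2)$.

With (5), this gives $\sum_l\|H_l\|_2^3\le2\kappa^2$. Hölder's inequality yields $\sum_l\|H_l\|_2\le2(\kappa L)^{2/3}$. The same sum is trivially at most $2L$, so it is at most $2\tau^2$.

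Under (4) we take $\varsigma=1$. The Cauchy–Schwarz inequality and (6) give
$$\eta^2\le\kappa^2|s|\,\Big|\int_0^s(1-\phi')\Big|\le\kappa^2\big(s^2-\phi(s)^2\big).$$
Thus $\sum_l\|H_l\|_2^2\le\kappa^2$, and so $\sum_l\|H_l\|_2\le\kappa\sqrt L$. ∎

### Proof of Lemma 4

*Step 1: a generating function.* Let $p$ and $p^0$ be corresponding diagonal entries of $D_l$ and $D_l^0$. For $w,v\in\mathbb C$, let $G_l(w,v)$ be the diagonal matrix with entries
$$\min(p,p^0)+w\,(p^0-p)_++v\,(p-p^0)_++wv\,\big(1-\max(p,p^0)\big).$$
The four coefficients are non-negative and sum to one. Direct substitution gives
$$G_l(0,1)=D_l,\qquad G_l(1,v)=D_l^0+v(\mathbb I-D_l^0),\qquad\partial_wG_l=v(\mathbb I-D_l^0)+H_l^--vH_l^+.\tag{7}$$
Write
$$Q(w,v)=\mathcal J(G(w,v))=\sum_{a,b=0}^LQ_{ab}\,w^av^b,\qquad\text{so that}\qquad\mathcal J(D)=\sum_bQ_{0b}.$$

If $|w|=|v|=1$, then $\|Q(w,v)\|_2\le1$. If $(|w|,|v|)$ equals $(e,e^{-1})$ or $(e^{-1},e)$, then $\|G_l\|_2\le1+2\|H_l\|_2$, and so $\|Q(w,v)\|_2\le e^{2T}$. Cauchy's formula on these three tori gives
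$$\|Q_{ab}\|_2\le\min\{1,\ e^{2T-|a-b|}\}.\tag{8}$$

*Step 2: a polynomial.* Put
$$\epsilon_0=\frac{\epsilon}{(L+1)^2}=2e^{-\lambda},\qquad M=2T+\lambda,\qquad A=2M+16\lambda^2,\qquad k=\lceil\lambda\sqrt A\rceil.$$
Since $\lambda\ge2$ and $\sqrt A\ge4\lambda$, we have $k\le2\lambda\sqrt A\le A/2$. Also $k\le C\lambda(\sqrt T+\lambda)$.

Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and set
$$P(a)=\frac{\mathrm{Ch}_k\big(1+(1-a)/A\big)}{\mathrm{Ch}_k(1+1/A)}.$$
The denominator is at least $\frac12(1+\sqrt{2/A})^k\ge\frac12e^{k/\sqrt A}\ge1/\epsilon_0$. We have $|\mathrm{Ch}_k(t)|\le1$ for $|t|\le1$, and $|\mathrm{Ch}_k(t)|\le|2t|^k$ otherwise. Hence
$$P(0)=1,\qquad|P(a)|\le\epsilon_0\ \ (1\le a\le2A),\qquad|P(a)|\le\epsilon_0(2a/A)^k\le\epsilon_0e^{a/2}\ \ (a>2A).\tag{9}$$
The last inequality uses $2t\le e^t$ and $k\le A/2$.

*Step 3: the approximation.* Let $\tilde J=\sum_{b\le M}\sum_aP(a)Q_{ab}$. Then
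$$\mathcal J(D)-\tilde J=\sum_{b>M}Q_{0b}-\sum_{b\le M}\sum_{a\ge1}P(a)Q_{ab}.$$
By (8) and (9), every term has norm at most $\epsilon_0$:

- For $b>M$, we have $\|Q_{0b}\|_2\le e^{-\lambda}$.
- For $1\le a\le2A$, we have $|P(a)|\le\epsilon_0$ and $\|Q_{ab}\|_2\le1$.
- For $a>2A$ and $b\le M$, the norm is at most $\epsilon_0e^{2T+M-a/2}$, and $a/2>2M\ge2T+M$.

There are at most $(L+1)^2$ terms, so $\|\mathcal J(D)-\tilde J\|_2\le\epsilon$.

*Step 4: the form of $\tilde J$.* Newton's formula gives $P(a)=\sum_{r\le k}P_r\binom ar$, where $P_r$ is the $r$-th forward difference of $P$ at $0$. By (9), $|P|\le1$ on $\{0,\dots,k\}$, so $|P_r|\le2^r$.

Each $G_l$ is affine in $w$. The product rule and (7) therefore give
$$\sum_{a,b}\binom arQ_{ab}v^b=\frac1{r!}\partial_w^rQ(1,v)=\sum_{|I|=r}\mathcal J(G^{v,I}).$$
Discrete Fourier inversion in $v$ extracts the terms with $b\le M$. It shows that $\tilde J=\sum_{v,I}c_{v,I}\mathcal J(G^{v,I})$ with
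$$c_{v,I}=\frac{P_{|I|}}{L+1}\sum_{0\le b\le\min(M,L)}v^{-b}.$$
These numbers have modulus at most $2^k$ and depend only on $L,T,\epsilon$. ∎

### Proof of Theorem 1

Put $\epsilon'=\epsilon/(2\kappa L)$. Suppose the Jacobian of a network is within $\epsilon'$ of a matrix function $F$, in operator norm and uniformly on $\mathbb B$. Then at most $(\|F\|_*/\epsilon')^2$ coordinates have influence greater than $2\epsilon'$.

By Lemma 1 it suffices to construct such an $F$, with a suitable bound on $\|F\|_*$, for every network in the relevant class. Padding with identity layers preserves monotonicity and (4), so the bound then applies to each $t_l$.

*Parts 1 and 2.* Apply Lemma 4 with $D_l=D_l(x)$, $D_l^0=D_l(0)$ and accuracy $\epsilon'$. By Lemma 3 we may take $T=2\tau^2$, or $T=\kappa\sqrt L$ under (4). Then $k\le C\Lambda(\sqrt T+\Lambda)$, and the coefficients do not depend on $x$.

For $l\notin I$, the matrix $G_l^{v,I}$ is a fixed contraction. For $l\in I$, it is a fixed contraction plus a diagonal matrix of Frobenius norm $\|H_l(x)\|_F\le\kappa$. So $\mathcal J(G^{v,I})$ is a sum of at most $2^k$ chains of order at most $k$.

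There are at most $(L+1)^{k+1}$ pairs $(v,I)$. Lemma 2 gives
$$\|F\|_*\le\sqrt z\,(L+1)^{k+1}(4\kappa)^k\le\sqrt z\,e^{Ck\Lambda}.$$
Therefore $N(u,\epsilon)\le z\exp\big(C\Lambda^2(\sqrt T+\Lambda)\big)$.

*Part 3.* Changing the signs of some activations, and of the matching columns of the next weight matrix, we may assume $D_l(0)\ge0$. Then $D_l^-\le|H_l|$ and $|D_l^+-D_l(0)|\le|H_l|$ entrywise.

Write $\mathcal J(D^+-\zeta D^-)=\sum_r\zeta^rJ_r$. For $|\zeta|=2$, the $l$-th diagonal factor has norm at most $2$, and at most $1$ unless $\|H_l\|_2>1/2$. By Lemma 3, the latter happens in at most $16\kappa^2$ layers. Cauchy's formula gives $\|J_r\|_2\le2^{16\kappa^2-r}$. Dropping all terms with
$$r>r_0=\lceil16\kappa^2+\log_2(2/\epsilon')\rceil$$
therefore changes the Jacobian by at most $\epsilon'/2$.

What remains is a sum of at most $(L+1)^{r_0}$ products. Each has the factor $-D_l^-$ in a fixed set of at most $r_0$ layers, and $D_l^+$ in the others. Apply Lemma 4 to each product, with $T=2\tau^2$ and accuracy $\epsilon'/(2(L+1)^{r_0})$. In doing so, absorb each factor $-D_l^-$ into $W_l$ and use $D_l=D_l^0=\mathbb I$ in that layer. This is allowed because the coefficients in Lemma 4 do not depend on the weights.

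Now $\lambda\le C\kappa^2\Lambda^2$, so $k+r_0\le C\kappa^4\Lambda^4\tau$. Since $\|D_l^-\|_F\le\kappa$, all the resulting terms split into chains of order at most $k+r_0$. Counting as before gives $\|F\|_*\le\sqrt z\,e^{C(k+r_0)\Lambda}$, which proves the claim. ∎

### Proof of Theorem 2

*Merging two vectors.* Let $q=\lfloor L/m\rfloor$ and $\omega=\pi/(2q)\le\pi m/L$. Define
$$R(a,b)=(a\cos\omega+b\sin\omega,\ -a\sin\omega+b\cos\omega),\qquad G=\phi\circ R.$$
The map $G$ is 1-Lipschitz and fixes $0$. The activation is the identity on the positive quadrant, so $G^q(e_2)=e_1$.

Choose $s>0$ with $\phi(-s-\omega)=-s$. For the ELU this equation reads $\kappa\omega=-\log(1-\kappa s)-\kappa s$. It has a solution, and the right side is at least $(\kappa s)^2/2$. Hence $s\le\sqrt{2\omega/\kappa}$. For the second activation it reads $\omega=\operatorname{artanh}(s)-s\ge s^3/3$, so $s\le(3\omega)^{1/3}$.

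Put $p=(1,-s)$ and $p'=(1,-s-\omega)$, so that $\phi(p')=p$. Then
$$\|G(p)-p\|\le\|Rp-p'\|\le\frac{\omega^2}2+s\omega+\frac{\omega^3}6+\frac{s\omega^2}2\le2\omega(\omega+s).$$
Since $G$ is 1-Lipschitz,
$$\|G^q(e_1)-e_1\|\le2\|p-e_1\|+q\|G(p)-p\|\le6(\omega+s).\tag{10}$$

*The network.* Use two blocks of $d$ coordinates, one for each label. Embed $e_i$ as the $i$-th basis vector of block $y_i$, and absorb this isometry into $W_1$.

Initially all coordinates are active. In each of $m$ stages, pair up the active coordinates within each block and apply $G^q$ to every pair. Use identity weights on the other coordinates. After the stage, only the first coordinate of each pair remains active. Use identity weights in the remaining $L-mq$ layers.

By (10), a stage maps each active basis vector to within $6(\omega+s)$ of an active basis vector of the same block. The stages are 1-Lipschitz, so these errors add. Thus $e_i$ ends within $6m(\omega+s)$ of the single remaining active basis vector of block $y_i$.

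For the ELU, $m\le\tau/50$ gives
$$6m(\omega+s)\le6\Big(\frac{\pi m^2}L+\sqrt{\frac{2\pi m^3}{\kappa L}}\Big)\le\frac1{10}.$$
For the second activation the bound is $6\big(\pi m^2/L+(3\pi m^4/L)^{1/3}\big)\le1/10$. Take as output vector the remaining basis vector of block $+1$ minus that of block $-1$, divided by $\sqrt2$.

*Part 1.* An approximation $\tilde u$ at accuracy $1/10$ has $|\tilde u(e_i)|\ge1/2$. By (3), $\|\Pi e_i\|\ge1/2$ for all $i$. Therefore $N+1\ge\operatorname{Tr}\Pi\ge d/4$.

*Part 2.* Give the observed anchors label $-1$ and all other points label $+1$. The loss of a triple has modulus at most $0.162$ if $x$ and $x^-$ have the same label, and it lies in $[-2,-0.72]$ otherwise.

In the population the labels differ with probability at most $0.02$, so $\mathcal L(u_y)\ge-0.21$. By Markov's inequality, with probability at least $0.9$, at most a tenth of the observed negatives coincide with an observed anchor. In that case $\hat{\mathcal L}_n(u_y)\le-0.63$. ∎

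### Proof of Theorem 3

By symmetrisation and McDiarmid's inequality, the uniform deviation is at most twice the Rademacher complexity of the loss class plus $C\sqrt{\log(2/\delta)/n}$. We bound this complexity in two ways. Below, the $\sigma_i$ are independent uniform signs.

*Part 1.* The argument uses the localisation idea of Srebro, Sridharan and Tewari (2010). Let $\mathcal F_l$ be the class of scalar constrained networks with $l$ hidden layers. Let $K_l$ be the least number such that
$$\mathbb E\sup_{f\in\mathcal F_l}\Big|\sum_{i\le n'}\sigma_if(x_i)\Big|\le K_l\sqrt{n'}\qquad\text{for all }n'\le n\text{ and all }x_i\in\mathbb B.$$
Then $K_0=1$ and $K_l\ge1$. We show that $K_l\le C\kappa\log^3n\,K_{l-1}$.

Fix the points, write $K=K_{l-1}$, and put $|g|=(\sum_ig(x_i)^2)^{1/2}$. If $\mathcal F_{l-1}$ shatters $n''$ of the points with margin $\gamma$, then $\gamma n''\le K\sqrt{n''}$. So its fat-shattering dimension on the sample is at most $K^2/\gamma^2$.

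We use the covering bound of Alon et al. (1997). On at most $n$ points, a $[-1,1]$-valued class has a $\gamma$-cover in the maximum norm of log-size at most $C(1+\mathrm{fat}_{\gamma/C})\log^2(3n/\gamma)$. For $n^{-1/2}\le\gamma\le1$, every subset of $\mathcal F_{l-1}$ therefore has an internal $\gamma$-cover of log-size at most $CK^2\gamma^{-2}\log^2n$.

Let $\Psi$ be the set of functions $\psi$ on $[-1,1]$ with $\psi(0)=\psi'(0)=0$ and $\psi'$ $\kappa$-Lipschitz. Their derivatives have a uniform $\kappa\gamma$-cover of log-size $C/\gamma$. Suppose that $|g|,|\hat g|\le r$, that $g$ and $\hat g$ differ by at most $\gamma$ on the sample, and that $\|\psi'-\hat\psi'\|_\infty\le\kappa\gamma$. Then
$$|\psi\circ g-\hat\psi\circ\hat g|\le3\kappa r\gamma,\qquad|\psi\circ g|\le\kappa r.$$
Dudley's entropy integral, truncated at $\gamma=n^{-1/2}$, gives
$$\mathbb E\sup_{\psi\in\Psi,\ |g|\le r}\Big|\sum_i\sigma_i\psi(g(x_i))\Big|\le C\kappa rK\log^2n.$$

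Let $Z$ be the supremum of $|\sum_i\sigma_i\psi(g(x_i))|/|g|$ over $\psi\in\Psi$ and $g\in\mathcal F_{l-1}$ with $|g|>0$. For $|g|\le1$ the ratio is at most $\kappa/2$, since $|\psi(s)|\le\kappa s^2/2$. Splitting the range $1<|g|\le\sqrt n$ into dyadic intervals gives $\mathbb EZ\le C\kappa K\log^3n$.

Separating each activation of the last hidden layer from its tangent at $0$, we can write any $f\in\mathcal F_l$ as
$$f=f_0+\sum_ja_j\,\psi_j\circ g_j.$$
Here $f_0,g_j\in\mathcal F_{l-1}$, $\psi_j\in\Psi$, $\|a\|\le1$ and $\sum_j|g_j|^2\le n'$. Hence
$$\Big|\sum_i\sigma_i(f-f_0)(x_i)\Big|\le Z\sum_j|a_j|\,|g_j|\le Z\sqrt{n'}.$$
This proves the recursion, and so $K_L\le(C\kappa\log^3n)^L$.

Finally we apply the vector contraction inequality of Maurer (2016). For $\rho$-Lipschitz functions $\ell_i$ on Euclidean space, it states that
$$\mathbb E\sup_f\sum_i\sigma_i\ell_i(f(x_i))\le\sqrt2\rho\,\mathbb E\sup_f\sum_{i,r}\sigma_{ir}f_r(x_i).$$
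The loss is a $2\sqrt3$-Lipschitz function of $3z$ scalar outputs. Its Rademacher complexity is therefore at most $CzK_L/\sqrt n$.

*Part 2.* We cover the linearised networks, following the compression approach of Arora et al. (2018). Put $m=N+z$ and $\gamma=\epsilon/(3m)$, and let $\nu$ be the empirical measure of the $3n$ inputs. Pad (2) with zero equations so that it has exactly $m$. Discretise its three ingredients:

- Choose each $\hat w_i$ from a $\gamma$-net, in $L^2(\nu)$, of the linear forms of norm at most one. By Sudakov's inequality such a net exists with log-size $C/\gamma^2$, in any dimension.
- Round each $a_{ii'}$ to a number $\hat a_{ii'}$ on a grid of spacing $\gamma/m$.
- Choose each $\hat\phi_i$ from a uniform $\gamma$-net of the 1-Lipschitz functions on $[-1,1]$ that vanish at $0$. This net has log-size $C/\gamma$.

The logarithm of the total number of choices is at most $Cm^3/\epsilon^2$.

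Write $[\cdot]$ for clipping to $[-1,1]$. Inserting it before each $\phi_i$ in (2) changes nothing on $\mathbb B$. Define
$$\hat y_i=\hat\phi_i\Big(\Big[\langle\hat w_i,x\rangle+\sum_{i'<i}\hat a_{ii'}\hat y_{i'}\Big]\Big).$$
Then $|\hat y_i|\le1$, and
$$\hat y_i=\phi_i\Big(\Big[\langle w_i,x\rangle+\sum_{i'<i}a_{ii'}\hat y_{i'}\Big]\Big)+\xi_i,\qquad|\xi_i|\le|\langle w_i-\hat w_i,x\rangle|+2\gamma.$$
So the discretised system computes what the clipped network $\tilde u$ computes when $\xi_i$ is added to the value of neuron $i$. Every layer of that network is 1-Lipschitz, so the outputs differ by at most $\sum_i|\xi_i|$. This has norm at most $3m\gamma=\epsilon$ in $L^2(\nu)$.

After projecting the discretised outputs onto $\mathbb B$, we have a $2\epsilon$-cover in $L^2(\nu)$ of the networks with $N(u,\epsilon)\le N$. It induces a $12\epsilon$-cover of the losses in the empirical $L^1$ norm. The Rademacher bound for finite classes then gives complexity at most $12\epsilon+C\sqrt{m^3/(\epsilon^2n)}$.

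The last sentence of the theorem follows from Part 2 at accuracy $\epsilon/48$ and Theorem 1. ∎

### Proof of Corollary 1

Let $x'$ be an independent copy of $x$. Expand the Jacobian as in the proof of Proposition 1, with one chain for each $I\subseteq\{1,\dots,L\}$. Integrating from $x'$ to $x$ and applying Lemma 2 gives
$$\|u(x)-u(x')\|\le\sum_I\kappa^{|I|}\|\mathcal T_I(x-x')\|.$$
We have $\mathbb E\|\mathcal T_I(x-x')\|^2\le2z\|\Sigma\|_2$ and $\mathbb E\|u(x)-u(x')\|^2=2\,\mathrm{Var}(u)$. Minkowski's inequality gives the first bound.

For the second, (3) gives $\mathrm{Var}(\tilde u)\le\operatorname{Tr}(\Pi\Sigma)\le(N(u,\epsilon)+z)\|\Sigma\|_2$, and $u$ is within $\epsilon$ of $\tilde u$.

Now take $\epsilon=\sqrt\alpha/2$. The condition $\mathrm{Var}(u)\ge\alpha$ forces $N(u,\epsilon)+z\ge\alpha d/4$. By Theorem 1, $\log d=O(L^{1/3}\log^2(3L))$, which is the stated bound on $L$. ∎

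### Proof of Corollary 2

We may take $z=1$. By Proposition 1 and (3), $u$ is within $\epsilon/2$ of a function $F(Ux)$. Here $U$ is an $m\times d$ contraction with $U^\top U=\Pi$, padded with zero rows if needed, and $m$ depends only on $L,\kappa,\epsilon$. The function $F(y)=\tilde u(U^\top y)$ is 1-Lipschitz and vanishes at $0$.

By the Arzelà–Ascoli and Weierstrass theorems, a finite set of polynomials on $\mathbb R^m$ approximates every such $F$ within $\epsilon/2$ on the unit ball. This set depends only on $m$ and $\epsilon$.

The kernel has feature map $x\mapsto(x^{\otimes r}/\sqrt{r!})_{r\ge0}$. A monomial of degree $r$ in $Ux$ is a product of $r$ linear forms of norm at most one, so its norm in $\mathcal H$ is at most $\sqrt{r!}$. Summing over monomials and maximising over the finite set gives $B(L,\kappa,\epsilon)$. ∎
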